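\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\MN{\mathcal{MN}}

\title{Mean excess plots for light tails:\\ a short proof of the weak limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean excess plot is a standard way to judge the right tail of a sample, and confidence bounds for it rest on a weak limit theorem. Das and Ghosh stated such a theorem for the Gumbel domain of attraction and argued through the tail empirical process. We give a short proof from R\'enyi's representation and Donsker's theorem. For exponential data the heights of the plot are running means of i.i.d.\ variables, and a quantile coupling reduces the general case to this one. The limit printed in the preprint of Das and Ghosh is incorrect: its second coordinate lacks one term and has one wrong sign. We prove the theorem with the correct limit. The method also settles the Weibull case, where the plot has a Gaussian limit only for shape parameter $\xi<-1/2$.
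\end{abstract}

\section{Introduction}\label{sec:intro}

Anyone who models floods or insurance claims has to decide how heavy the tail of the data is. The decision is often based on the mean excess (ME) plot \citep{davison:smith}. A plot that rises at high thresholds points to a power tail, a level plot to an exponential-like tail, and a falling plot to a bounded one. To tell a real slope from noise, one needs the law of the fluctuations of the plot. This note shows that, in the level and falling cases, that law can be read off from a random walk.

\subsection{The ME plot}\label{subsec:meplot}

Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution $F$ and order statistics $X_{(1)}\ge\cdots\ge X_{(n)}$. The ME plot consists of the points $(X_{(i)},\hat M(X_{(i)}))$, where
\[
\hat M(u)=\frac{\sum_{j=1}^n (X_j-u)_+}{\#\{j: X_j>u\}}.
\]
\citet{yang} found a Gaussian limit for $\hat M$ on bounded intervals, and \citet{hall:wellner} extended it to the half line. For the part of the plot above an intermediate order statistic $X_{(k)}$, \citet{ghosh:resnick} proved convergence in probability to a line. The fluctuations around that line were studied by \citet{dg13} in the Fr\'echet domain and by \citet{dg15} in the Gumbel and Weibull domains. We write [DG] for the last paper. All references are to its arXiv version; we have not compared the journal version.

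The main result of [DG] is the Gumbel limit, Theorem 2.3. Its proof applies a theorem of \citet{rootzen} on tail empirical processes, inverts the result by Vervaat's lemma, and uses the functional delta method. It then refers to the proof of Theorem 4.3 in \citet{dg13} to integrate the process over an unbounded random interval. One could instead start from the weighted approximation of the tail quantile process \citep{drees,dehaan:ferreira}, but that is a harder theorem and it assumes second-order regular variation. The proof below needs none of these tools.

The statement has to be corrected first, because the limit printed in [DG] fails even for exponential data. We keep the plot, its normalisation and the topology, and we prove convergence to the correct limit. No smoothness of $F$ and no second-order condition is added, and ties are allowed.

The ingredients have precedents. Hill's estimator is the empirical ME function of the logarithms of the data, and both R\'enyi's representation and the limit $W(t)/t$ are familiar in its study; see \citet{mason:turova} and \citet{resnick:starica} for the functional limit. \citet[Example 4.1]{hall:wellner} obtain the same limit for exponential data and remark that elementary methods should suffice there. Transferring limit theorems from an exact generalised Pareto sample by an $L_1$ quantile coupling is the method of \citet{bdv}, which is the closest to ours. The uniformity in Lemma~\ref{lem:quantile} is in the spirit of the uniform convergence theorem for regularly varying functions \citep[Theorem 1.2.1]{bgt}.

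Section~\ref{subsec:misc} fixes notation. Section~\ref{sec:limits} proves the Gumbel theorem and then its Weibull companion, and Section~\ref{sec:CI} gives the resulting confidence bounds. Section~\ref{sec:examples} contains counterexamples, which are not needed for the proofs.

\subsection{Miscellany}\label{subsec:misc}

As in [DG], $k=k_n$ is a non-decreasing sequence of integers with $k\to\infty$ and $n/k\to\infty$. Write $\bar F=1-F$, let $x_F$ be the right end point of $F$, and put
\[
b(u)=\inf\{x:F(x)\ge 1-1/u\},\qquad \lambda_n=\ln(n/k),\qquad d_n=b(n/k).
\]
For $\xi<0$ let $\bar G(y)=(1+\xi y)_+^{-1/\xi}$ and $g(u)=(e^{\xi u}-1)/\xi$. For $\xi=0$ let $\bar G(y)=e^{-y}$ and $g(u)=u$. In both cases $\bar G(g(u))=e^{-u}$ for all $u\in\R$.

Weak convergence of processes refers to the uniform norm. The space $\mathcal F$ of closed subsets of $\R^2$ carries the Fell topology. The Hausdorff distance between the ranges of two functions is at most their uniform distance, and Hausdorff convergence implies Fell convergence. Hence, if planar step processes on $[\epsilon,1]$ converge weakly to a continuous process, their ranges converge weakly in $\mathcal F$. Ratios may be given any value when their denominators vanish; these events will have probability tending to zero.

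We use two classical facts.
\begin{itemize}
\item[(R)] \citep{renyi} If $E_{(1)}>\cdots>E_{(n)}$ are the order statistics of $n$ i.i.d.\ standard exponential variables and $E_{(n+1)}=0$, then $Z_j=j(E_{(j)}-E_{(j+1)})$, $1\le j\le n$, are i.i.d.\ standard exponential.
\item[(D)] (Donsker; see \citealp{billingsley}) For such $Z_j$, $k^{-1/2}\sum_{j\le kt}(Z_j-1)\Rightarrow W(t)$ on $[0,1]$, where $W$ is a standard Brownian motion.
\end{itemize}

\section{Limit results for the ME plots}\label{sec:limits}

One hypothesis serves both domains of attraction.

\begin{Assumption}\label{assump}
There are $\xi\le0$ and constants $c_n>0$ such that $H_n(y):=\frac nk\bar F(d_n+c_ny)$ satisfies
\begin{align*}
[1]\quad&\sqrt k\int_0^\infty|H_n(y)-\bar G(y)|\,dy\to0,\\
[2]\quad&\sqrt k\,\big(H_n(y_0)-\bar G(y_0)\big)\to0\quad\text{for at least one }y_0<0.
\end{align*}
\end{Assumption}

For $\xi=0$ this follows from Assumption 2.2 of [DG], which asks that $\sqrt k(H_n-\bar G)\to0$ pointwise and in $L_1[0,\infty)$. Here we take ``pointwise'' to cover both sides of the threshold, as it explicitly does in their Weibull Assumption 2.8. This reading is forced: if only $y\ge0$ is covered, the theorem is false with either limit (Section~\ref{subsec:onesided}).

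We may realise the sample as $X_j=b(e^{E_j})$ with $E_j$ i.i.d.\ standard exponential. Put
\[
T_i=E_{(i)}-\lambda_n,\qquad Y_i=\frac{X_{(i)}-d_n}{c_n},\qquad N_i=\#\{j:X_j>X_{(i)}\}.
\]
Then $T_j-T_{j+1}=Z_j/j$ with $Z_j$ as in (R), and
\begin{equation}\label{eq:ME}
\frac{\hat M(X_{(i)})}{c_n}=\frac1{N_i}\sum_{j<i}(Y_j-Y_i).
\end{equation}

\subsection{ME plot in the Gumbel case}\label{subsec:gumbel}

Here the plot is scaled by $D_n=X_{(\lceil k/e\rceil)}-X_{(k)}$.

\begin{Theorem}\label{thm:gumbel}
Let Assumption~\ref{assump} hold with $\xi=0$, and let $0<\epsilon<1$. Then, in $\mathcal F$,
\begin{align*}
\MN_n&:=\left\{\Big(-\ln\frac ik,\,1\Big)+\sqrt k\left(\frac{X_{(i)}-X_{(k)}}{D_n}+\ln\frac ik,\ \frac{\hat M(X_{(i)})}{D_n}-1\right):i=\lceil\epsilon k\rceil,\ldots,k\right\}\\
\Rightarrow\MN&:=\bigg\{\bigg(-\ln t+eB(e^{-1})\ln t+\frac{B(t)}t,\\
&\hspace{7em}1-eB(e^{-1})-\frac{B(t)}t+\frac1t\int_0^t\frac{B(s)}s\,ds\bigg):\epsilon\le t\le1\bigg\},
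\end{align*}
where $B$ is a standard Brownian bridge.
\end{Theorem}

\begin{Remark}\label{rem:diff}
In [DG] the second coordinate is $1+eB(e^{-1})+t^{-1}\int_0^tB(s)s^{-1}ds$. The missing term $-B(t)/t$ is the fluctuation of the threshold $X_{(i)}$, which is subtracted from every exceedance. The sign of $eB(e^{-1})$ is negative because $D_n$ is a denominator. Section~\ref{subsec:exact} shows that the two random sets do differ in law.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
Fix $0<\delta\le\min(\epsilon,1/e)$. Throughout, $i=\lceil kt\rceil$, and limits and error terms are uniform in $t\in[\delta,1]$.

\emph{Step 1: exponential data.} The mean excess of the $T_j$ over $T_i$ is a running mean:
\[
A_i:=\frac1{i-1}\sum_{j<i}(T_j-T_i)=\frac{Z_1+\cdots+Z_{i-1}}{i-1}.
\]
By (D), $w_n(t):=\sqrt k(A_i-1)\Rightarrow W(t)/t$. The running means also determine the abscissae, since $T_j-T_{j+1}=Z_j/j=A_{j+1}-A_j+A_j/j$. Sum this over $i\le j<k$ and use $\sum_{i\le j<k}1/j=-\ln t+O(1/k)$ to get
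\[
v_n(t):=\sqrt k\,(T_i-T_k+\ln t)=w_n(1)-w_n(t)+\int_t^1\frac{w_n(s)}s\,ds+o_P(1).
\]
By continuous mapping and integration by parts,
\begin{equation}\label{eq:vw}
(v_n(t),w_n(t))\Rightarrow\Big(\frac{B(t)}t,\frac{W(t)}t\Big),\qquad\text{where } B(t):=t\int_t^1\frac{dW(u)}u.
\end{equation}
The centred Gaussian process $B$ has covariance $st\int_t^1u^{-2}du=s(1-t)$ for $s\le t$, so it is a Brownian bridge. Exchanging the order of integration gives
\begin{equation}\label{eq:BW}
\int_0^t\frac{B(s)}s\,ds=\int_0^1\frac{\min(u,t)}u\,dW(u)=W(t)+B(t).
\end{equation}

\emph{Step 2: general data.} By Lemma~\ref{lem:couple} below, the sum in \eqref{eq:ME} is $(i-1)A_i+o_P(\sqrt k)$, its divisor is $N_i=i-1+o_P(\sqrt k)$, and $Y_i-Y_k=T_i-T_k+o_P(k^{-1/2})$. Therefore
\begin{equation}\label{eq:unscaled}
\frac{\big(X_{(i)}-X_{(k)},\,\hat M(X_{(i)})\big)}{c_n}=(-\ln t,1)+\frac{(v_n(t),w_n(t))+o_P(1)}{\sqrt k}.
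\end{equation}

\emph{Step 3: scaling.} At $t=1/e$ this gives $D_n/c_n=1+(v_n(e^{-1})+o_P(1))/\sqrt k$. Dividing \eqref{eq:unscaled} by it and using \eqref{eq:vw}, we obtain
\begin{equation}\label{eq:process}
\sqrt k\left(\frac{\big(X_{(i)}-X_{(k)},\,\hat M(X_{(i)})\big)}{D_n}-(-\ln t,1)\right)\Rightarrow\Big(\frac{B(t)}t,\frac{W(t)}t\Big)-eB(e^{-1})\,(-\ln t,1).
\end{equation}
On the left, $\ln t$ may be replaced by $\ln(i/k)=\ln t+O(1/k)$. Now add $(-\ln(i/k),1)$, eliminate $W$ by \eqref{eq:BW}, and take ranges over $[\epsilon,1]$.
\end{proof}

It remains to prove the coupling estimate used in Step 2. We allow any $\xi\le0$, since this takes no extra work.

\begin{Lemma}\label{lem:couple}
Under Assumption~\ref{assump}, for every $0<\delta<1$,
\[
\max_{\delta k\le i\le k}|Y_i-g(T_i)|+\frac1k\sum_{i\le k}|Y_i-g(T_i)|=o_P(k^{-1/2}),\qquad\max_{\delta k\le i\le k}|N_i-i|=o_P(\sqrt k).
\]
\end{Lemma}

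For the proof, define $a>0$ by $y_0=g(-2a)$, and for $u>-\lambda_n$ put
\[
q_n(u)=\frac{b(e^{\lambda_n+u})-d_n}{c_n},\qquad r_n(u)=q_n(u)-g(u).
\]
Thus $Y_i-g(T_i)=r_n(T_i)$. Let $\|f\|=\int_0^\infty|f(u)|e^{-u}du$. The next lemma restates the assumption in terms of quantiles.

\begin{Lemma}\label{lem:quantile}
Under Assumption~\ref{assump}, $\|r_n\|=o(k^{-1/2})$ and $\sup_{[-a,L]}|r_n|=o(k^{-1/2})$ for every $L>0$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Take $L=1+\ln(2/\delta)$ and $\rho_n=\sup_{[-a,L]}|r_n|$. By (R), $T_i$ has mean $\ln(k/i)+O(1/i)$ and variance at most $2/i$. Applying this at $i=k$ and $i=\lceil\delta k/2\rceil$, we see that with probability tending to one all $T_i$ with $\delta k/2\le i\le k$ lie in $[-a,L]$. We work on that event. The first maximum is then at most $\rho_n$, and
\[
\frac1k\sum_{i\le k}|r_n(T_i)|\le\rho_n+\frac1k\sum_{j=1}^n|r_n(E_j-\lambda_n)|\,1_{\{E_j>\lambda_n\}}.
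\]
The last term has expectation $\frac nk e^{-\lambda_n}\|r_n\|=\|r_n\|$. Lemma~\ref{lem:quantile} and Markov's inequality give the first claim.

For the second, fix $\eta>0$ and let $p=\lceil\eta\sqrt k\rceil$. By (D) and the continuity of $W$, uniformly in $\delta k\le i\le k$,
\[
T_{i-p}-T_i\ge\frac{Z_{i-p}+\cdots+Z_{i-1}}k=\frac{\eta+o_P(1)}{\sqrt k}.
\]
Also $Y_{i-p}-Y_i\ge e^{\xi L}(T_{i-p}-T_i)-2\rho_n$. So with probability tending to one we have $Y_{i-p}>Y_i$, and hence $i-p\le N_i<i$, for all these $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
By the definition of $b$,
\begin{equation}\label{eq:inverse}
q_n(u)>y\iff e^{-u}<H_n(y),
\end{equation}
and $g$ and $\bar G$ are related in the same way. For $u,y\ge0$ we have $q_n(u)\ge0$ and $H_n(y)\le1$. Measuring the region between the graphs of $q_n$ and $g$ by $e^{-u}du\,dy$ in both orders gives $\|r_n\|=\int_0^\infty|H_n-\bar G|\,dy$, which is $o(k^{-1/2})$ by [1].

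For the uniform bound we compare sample size $n$ with a size $m\ge n$; the letter $k$ still means $k_n$. Put $h=\lambda_m-\lambda_n$ and $\sigma=c_m/c_n$, and suppose $0\le h\le L+3a$. From the definitions,
\begin{equation}\label{eq:shift}
q_n(h+u)=q_n(h)+\sigma q_m(u),\qquad g(h+u)=g(h)+e^{\xi h}g(u).
\end{equation}
Subtracting,
\[
r_n(h+u)-e^{\xi h}r_m(u)=r_n(h)+(\sigma-e^{\xi h})\,q_m(u).
\]
The left side has norm at most $e^h\|r_n\|+\|r_m\|$, which is $o(k^{-1/2})$ because $k_m\ge k$. Since $1$ and $g$ are linearly independent, there is $\kappa>0$ with $\|x+x'g\|\ge\kappa(|x|+|x'|)$ for all real $x,x'$. Hence $\|x+x'q_m\|\ge(\kappa-\|r_m\|)(|x|+|x'|)$, and so, uniformly over these $m$,
\begin{equation}\label{eq:coef}
q_n(h)=g(h)+o(k^{-1/2}),\qquad\sigma=e^{\xi h}+o(k^{-1/2}).
\end{equation}

Now take any sequence $u_n\in[-a,L]$. By [2], $\eta_n:=1/n+\sup_{m\ge n}|\ln H_m(y_0)-2a|=o(k^{-1/2})$. Since $\lambda_m\to\infty$ and $\lambda_{m+1}-\lambda_m\le1/m$, for either sign and all large $n$ we can choose $m\ge n$ with
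\[
0\le h-(u_n+2a\pm2\eta_n)\le1/n.
\]
By \eqref{eq:inverse}, $q_m(u_n-h)\le y_0$ for the plus sign, and $q_m(u_n-h)>y_0$ for the minus sign. So $q_n(u_n)=q_n(h)+\sigma q_m(u_n-h)$ lies between the two corresponding values of $q_n(h)+\sigma y_0$. By \eqref{eq:coef} and \eqref{eq:shift}, each of these equals
\[
g(h)+e^{\xi h}g(-2a)+o(k^{-1/2})=g(h-2a)+o(k^{-1/2})=g(u_n)+o(k^{-1/2}).\qedhere
\]
\end{proof}

\subsection{ME plot in the Weibull case}\label{subsec:weibull}

Let $\xi<0$, $x_F<\infty$ and $c_n=-\xi(x_F-d_n)$. Then $d_n+c_ny=x_F-(x_F-d_n)(1+\xi y)$, so Assumption 2.8 of [DG] implies Assumption~\ref{assump}. The plot is now scaled by $D_n=X_{(1)}-X_{(k)}$. With $B$ a standard Brownian bridge, put
\[
\mu(t)=\Big(1-t^{-\xi},\frac{\xi}{\xi-1}t^{-\xi}\Big),\quad U(t)=\xi t^{-(1+\xi)}B(t),\quad\Delta(t)=\Big(U(t),\frac1t\int_0^tU(s)\,ds-U(t)\Big),
\]
and
\[
\MN_n:=\left\{\mu(i/k)+\sqrt k\left(\frac{\big(X_{(i)}-X_{(k)},\,\hat M(X_{(i)})\big)}{D_n}-\mu(i/k)\right):i=\lceil\epsilon k\rceil,\ldots,k\right\}.
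\]

\begin{Theorem}\label{thm:weibull}
Let Assumption~\ref{assump} hold with $\xi<0$ and these $c_n$, and let $0<\epsilon<1$. The following limits hold in $\mathcal F$.
\begin{enumerate}
\item If $\xi<-1/2$, then $\MN_n\Rightarrow\{\mu(t)+\Delta(t):\epsilon\le t\le1\}$.
\item If $\xi=-1/2$, then $\MN_n\Rightarrow\{(1+\sqrt\Gamma)\mu(t)+\Delta(t):\epsilon\le t\le1\}$, where $\Gamma$ is standard exponential and independent of $B$.
\item If $-1/2<\xi<0$, then $\MN_n\Rightarrow\emptyset$.
\end{enumerate}
If $D_n$ is replaced by $x_F-X_{(k)}$, the first limit holds for every $\xi<0$.
\end{Theorem}

\begin{Remark}
Theorem 2.9 of [DG] asserts the first limit for all $\xi<0$, without the term $-U(t)$. The change at $\xi=-1/2$ is the one known from end point estimation \citep[Section 4.5]{dehaan:ferreira}.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{thm:weibull}]
\emph{Step 1: scaling by $x_F-X_{(k)}$.} Define $v_n(s)$ as before, now for all $0<s\le1$, and let
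\[
U_n(s):=\sqrt k\,\big(s^{-\xi}-e^{\xi(T_{\lceil ks\rceil}-T_k)}\big)=\sqrt k\,s^{-\xi}\big(1-e^{\xi v_n(s)/\sqrt k}\big).
\]
By \eqref{eq:vw}, after renaming $-B$ as $B$, we have $U_n\Rightarrow U$ on every $[\delta,1]$. For $j=\lceil ks\rceil$, the variable $T_j-T_k+\ln s$ has variance at most $2/j$. Its mean is the difference of $\sum_{j\le l<k}1/l-\ln(k/j)$ and $\ln(j/(ks))$, both of which lie in $[0,(ks)^{-1/2}]$. Thus $\E v_n(s)^2\le3/s$. Since $x\mapsto e^{\xi x}$ is $|\xi|$-Lipschitz on $[0,\infty)$, we have $|U_n|\le|\xi v_n|$. So $\E\int_0^\delta|U_n|\le4|\xi|\sqrt\delta$ for all $n$, and the same bound holds for $U$. Letting $\delta\downarrow0$ shows that $U_n(t)$ and $\int_0^tU_n$ converge jointly on $[\epsilon,1]$. That is, $\Delta_n\Rightarrow\Delta$, where $\Delta_n$ is formed from $U_n$ as $\Delta$ is from $U$.

Put $R_j=(x_F-X_{(j)})/(x_F-X_{(k)})=(1+\xi Y_j)/(1+\xi Y_k)$. For $j\le k$,
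\[
\big|R_j-e^{\xi(T_j-T_k)}\big|\le|\xi|\,\frac{|r_n(T_j)|+|r_n(T_k)|}{1+\xi Y_k},
\]
and $Y_k=o_P(1)$. Lemma~\ref{lem:couple} therefore gives, uniformly in $\epsilon k\le i\le k$,
\begin{equation}\label{eq:weibull}
\frac{\big(X_{(i)}-X_{(k)},\,\hat M(X_{(i)})\big)}{x_F-X_{(k)}}=\Big(1-R_i,\frac1{N_i}\sum_{j\le i}(R_i-R_j)\Big)=\mu(i/k)+\frac{\Delta_n(i/k)+o_P(1)}{\sqrt k}.
\end{equation}
This proves the last assertion.

\emph{Step 2: the maximum.} By (R), $T_1-T_k$ is distributed as the maximum of $k-1$ standard exponentials, so $\Gamma_n:=ke^{-(T_1-T_k)}\Rightarrow\Gamma$. Up to a factor $1+o_P(1)$, $\Gamma_n$ equals $\delta k\exp(T_{\lceil\delta k\rceil}-T_1)$. This depends only on the $Z_j$ with $j<\lceil\delta k\rceil$, while $U_n$ on $[\delta,1]$ depends only on the others. Letting $\delta\downarrow0$ as above, $(\Gamma_n,\Delta_n)\Rightarrow(\Gamma,\Delta)$ with independent components.

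Let $\ell(s)=\ln(x_F-b(e^s))-\xi s$. By Lemma~\ref{lem:quantile}, uniformly in $u\in[-a,2]$,
\[
\ell(\lambda_m+u)-\ell(\lambda_m)=\ln\big(1+\xi e^{-\xi u}r_m(u)\big)=o(k_m^{-1/2}).
\]
Every unit interval in $[\lambda_n-a,\infty)$ lies in some $[\lambda_m-a,\lambda_m+2]$ with $m\ge n$. So the oscillation of $\ell$ on such intervals is uniformly $o(k^{-1/2})$. As $T_1-T_k=O_P(\ln k)$, it follows that
\[
\ln R_1=\xi(T_1-T_k)+\ell(E_{(1)})-\ell(E_{(k)})=\xi(T_1-T_k)+o_P(1).
\]
Hence $\sqrt kR_1=k^{1/2+\xi}\,\Gamma_n^{-\xi}(1+o_P(1))$, and in particular $R_1=o_P(1)$.

\emph{Step 3: scaling by $D_n$.} Since $D_n=(1-R_1)(x_F-X_{(k)})$, \eqref{eq:weibull} shows that the points of $\MN_n$ are
\[
\mu(i/k)+\Delta_n(i/k)+\frac{\sqrt kR_1}{1-R_1}\,\mu(i/k)+o_P(1).
\]
The fraction tends to $0$, $\sqrt\Gamma$ and $\infty$ in the three cases. In the third case all the points escape to infinity, because the second coordinate of $\mu$ is bounded away from zero on $[\epsilon,1]$.
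\end{proof}

\section{Confidence bounds from the limit results}\label{sec:CI}

In the Gumbel case, let $(\Delta_1(t),\Delta_2(t))$ be the right side of \eqref{eq:process}. Its law does not depend on $F$. Given $0<\alpha<1$, choose $C_1,C_2$, for instance by simulation, so that
\[
\P\Big[\sup_{[\epsilon,1]}|\Delta_1|<C_1,\ \sup_{[\epsilon,1]}|\Delta_2|<C_2\Big]\ge1-\alpha,
\]
and set
\[
\mathcal{CM}_n^\epsilon=\left\{\frac{\big(X_{(i)}-X_{(k)},\,\hat M(X_{(i)})\big)}{D_n}:\epsilon k\le i\le k\right\}+\frac{(-C_1,C_1)\times(-C_2,C_2)}{\sqrt k}.
\]
By \eqref{eq:process} and the portmanteau theorem, the segment $\mathcal M^\epsilon=\{(-\ln t,1):\epsilon\le t\le1\}$ satisfies $\liminf_n\P[\mathcal M^\epsilon\subset\mathcal{CM}_n^\epsilon]\ge1-\alpha$. For a given $\xi<-1/2$ the same construction applies with the $D_n$, $\mu$ and $\Delta$ of Section~\ref{subsec:weibull}. For $\xi=-1/2$ it applies with $\Delta+\sqrt\Gamma\mu$ in place of $\Delta$.

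\section{Examples: why the statements must change}\label{sec:examples}

\subsection{Exponential and generalised Pareto data}\label{subsec:exact}

The standard exponential law satisfies Assumption 2.2 of [DG], since $H_n(y)=e^{-y}$ for $y\ge-\lambda_n$ when $c_n=1$. As $\epsilon\uparrow1$, our limit set and the one printed in [DG] each shrink to a point. By \eqref{eq:BW}, the heights of these points are $1+W(1)-eB(e^{-1})$ and $1+W(1)+eB(e^{-1})$ respectively. The variables $W(1)$ and $eB(e^{-1})=\int_{1/e}^1u^{-1}dW(u)$ have variances $1$ and $e-1$ and covariance $1$. So the true height has variance $e-2$, and the printed one has variance $e+2$. The two laws thus differ for $\epsilon$ near $1$, and Theorem 2.3 of [DG] is false as printed.

For $\xi<0$, the law with tail $\bar G$ on $[0,\infty)$ satisfies the hypotheses of Theorem 2.9 of [DG]. If $\xi>-1/2$, that theorem contradicts part 3 of Theorem~\ref{thm:weibull}. If $\xi\le-1/2$, compare the vertical extents of the limit sets as $\epsilon\uparrow1$. The printed height is continuously differentiable in $t$, so its extent is $O(1-\epsilon)$ almost surely. The true extent is at least $|U(\epsilon)|-O(1-\epsilon)$, which is of order $\sqrt{1-\epsilon}$ in probability. Again the laws differ.

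\subsection{A condition above the threshold is not enough}\label{subsec:onesided}

Let $K_j=2^{4^j}$, $x_j=\ln K_j$ and $\theta_j=K_j^{-1/4}$ for $j\ge1$, and take $k_n=K_j$ for $K_j^2\le n<K_{j+1}^2$. Define $\phi(x)=x_j-\theta_j$ on each interval $[x_j-\theta_j,x_j-\theta_j^3]$, and $\phi(x)=x$ elsewhere. Let $F$ be the law of $\phi(E_1)$. Then $b(e^s)=\phi(s)$ and $\bar F(x)\sim e^{-x}$, so $F$ is in the Gumbel domain with $c_n=1$.

When $k_n=K_j$ we have $\lambda_n\ge x_j$, and $0\le x-\phi(x)\le\theta_{j+1}=1/k$ for $x\ge x_j$. Hence $|r_n|\le1/k$ on $[0,\infty)$, and \eqref{eq:inverse} gives $e^{-1/k}\le e^yH_n(y)\le e^{1/k}$ for $y\ge0$. So $\sqrt k(H_n-\bar G)\to0$ both uniformly and in $L_1$ on $[0,\infty)$.

Now let $n=K_j^2$, so that $\lambda_n=x_j$. By (R) and Lyapunov's theorem, $\sqrt kT_k$ is asymptotically standard normal. The event
\[
\{-k^{-1/4}\le T_k\le-k^{-3/4},\ E_{(1)}<3x_j\}
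\]
therefore has probability tending to $1/2$. On it, $X_{(k)}=x_j-k^{-1/4}$ and $D_n=1+k^{-1/4}+O_P(k^{-1/2})$, while $\hat M(X_{(i)})=A_i$ whenever $X_{(i)}>X_{(k)}$. The corresponding points of $\MN_n$ have heights $-k^{1/4}+O_P(1)$. The remaining points have $X_{(i)}=X_{(k)}$ and share a single height.

For an open disc $O$, the closed sets whose intersection with $O$ lies in a horizontal line form a closed subset of $\mathcal F$. Apply the portmanteau theorem and let $O\uparrow\R^2$. Any weak limit of $\MN_n$ must then lie in a horizontal line with probability at least $1/2$. This excludes both our limit and the printed one, since in each the heights at $t=\epsilon$ and $t=1$ differ almost surely.

For regular sequences this cannot happen: if $k_n\sim n^\beta$ with $0<\beta<1$, condition [2] may be dropped. Indeed, \eqref{eq:coef} used only [1]. The values $h$ are $1/n$-dense in $[0,\infty)$ and $q_n$ is monotone, so \eqref{eq:coef} gives $\sup_{[0,L]}|r_n|=o(k^{-1/2})$. Now take $n=\lfloor m/2\rfloor$, so that $h\to(1-\beta)\ln2$ and $k_m/k_n$ is bounded. Then \eqref{eq:shift} and \eqref{eq:coef} give $\sup_{[-h,0]}|r_m|=o(k_m^{-1/2})$. So Lemma~\ref{lem:quantile} holds for small $a>0$, which is all the proofs need.

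\end{document}
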